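# The Sample Complexity of Learning Weighted Lower Linear Envelope Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**—A weighted lower linear envelope with $K$ pieces has only $O(K)$ parameters, yet it is used to label hundreds of thousands of pixels at once. We determine how many labeled images are needed to learn it. Let $m$ count the variables, edges and clique memberships of a binary Markov random field, and let $4\le K\le m$. We show that $\Theta(K\sqrt{m\log K}/\epsilon^2)$ examples are necessary and sufficient to come within $\epsilon$ of the best expected Hamming loss. The upper bound rests on a new property of parametric graph cuts: a network with $m$ arcs and $d$ parameters has at most $m^{O(d)}2^{O(\sqrt{dm})}$ minimal minimum cuts. For one parameter this matches Carstensen's lower bound of 1983. We also give bounds for checkerboard cliques, superpixels and pixel grids.

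**Index Terms**—higher-order MRFs, lower linear envelope potentials, sample complexity, parametric minimum cut

## 1 Introduction

Lower linear envelope potentials let a Markov random field (MRF) express a preference for consistent labels over large regions [16]. Gould [14] showed that binary MRFs with weighted envelopes can be minimized by a graph cut, and that the shape of the envelope can be learned from labeled images. His segmentation experiments fit about a dozen parameters to a few dozen images.

In this paper we ask how many images are needed, and how that number depends on their size. A larger image carries more labels. However, it also has more possible segmentations, and a small change to the envelope can replace one by a very different one. Counting parameters suggests that about $K$ images should do. The standard upper bound, which allows for all $2^n$ labelings of $n$ pixels, is of order $Kn$.

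We show that the answer is of order $K\sqrt{m\log K}$, where $m$ is the size of the model (Theorem 4.3). For an image with a bounded number of over-segmentations $m=O(n)$, so the worst-case requirement grows with the *side length* of the image. The upper bound holds even if the break-points are learned. The lower bound holds for every learning algorithm, even if they are equally spaced.

The main step is to count the labelings that become optimal as the parameters vary. Suppose we know, to modest relative accuracy, the costs of all changes to small connected sets of variables. We show that the labelings which can still be optimal always disagree on some large set of variables that moves as one. Few such sets fit in a sparse graph, and balancing small sets against large ones gives the square root. The same argument determines the worst-case complexity of parametric minimum cut in terms of the number of arcs (Theorem 3.9).

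## 2 Related Work

Margin bounds for structured prediction [7, 22] control the Hamming loss by a margin loss and the norm of the parameters. They do not compare the learner with the best Hamming loss in the class. If labels are generated exactly by a linear model, the sample size need not depend on the number of labelings [8]. For arbitrary labels, the usual method counts the regions of parameter space on which predictions are constant [3]. Applied to all $2^n$ labelings, it bounds the pseudo-dimension of equally spaced envelopes by $O(K(n+\log K))$. The closest lower bound is that of Balcan and Sharma [4], who obtain pseudo-dimension $\Omega(n)$ for tuning a Gaussian bandwidth in min-cut labeling of a complete graph.

Parametric minimum cuts have a long history, including in vision [17]. With one monotone parameter the cuts are nested [11]. Without monotonicity, Carstensen [6] constructed networks with $m$ arcs and $2^{\Omega(\sqrt m)}$ break-points; see also Mulmuley [19]. Allman et al. [1] showed that two monotone parameters can make every cut optimal. These examples are dense. Dynamic programming gives upper bounds for graphs of bounded tree-width [10], but we know of no earlier subexponential bound for general sparse networks.

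Our proofs draw on several known ideas. Tardos [21] deduced exact information about an optimum from rounded data. Goemans et al. [12] bounded a submodular function on the lattice generated by a family of sets, and Kane et al. [15] located points by comparing linear forms. Our lower bounds combine the simulation of monotone circuits by flows [13] with bit extraction [5]. Section 5.1 uses the Newton polytope viewpoint of [9, 20].

## 3 Counting the Minimizers of Parametric MRFs

We first write envelope MRFs as pairwise models with ordered labels. We then count the minimizers of such models and specialize the count to minimum cuts. Logarithms are to base two.

### 3.1 Envelope MRFs as Pairwise Models

An *instance* consists of binary variables $y_1,\dots,y_n$, unary potentials $\psi^U_i$, submodular pairwise potentials $\psi^P_{ij}$ on an edge set $\mathcal E$, and a set $\mathcal C$ of cliques. Each clique has weights $w_i^c\ge0$ that sum to one, and $W_c(\boldsymbol y)=\sum_{i\in c}w^c_iy_i$. The *size* of the instance is $n+|\mathcal E|+\sum_c|c|$. Its energy is

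$$E_\theta(\boldsymbol y)=\theta^{\rm unary}\sum_i\psi_i^U(y_i)+\theta^{\rm pair}\sum_{ij\in\mathcal E}\psi^P_{ij}(y_i,y_j)+\sum_{c\in\mathcal C}g(W_c(\boldsymbol y)),\tag{1}$$

where $g(W)=\min_{k\le K}\{a_kW+b_k\}$ and $K\ge2$.

The parameter vector $\theta$ consists of $\theta^{\rm unary}$, $\theta^{\rm pair}\ge0$, the slopes $a_1\ge\dots\ge a_K$ and the intercepts $b_k$. It is shared by all instances. We call $g$ *equally spaced* if $b_1=0$ and line $k$ attains the minimum on $[(k-1)/K,k/K]$, which we call piece $k$. Such an envelope is determined by its slopes.

**Definition 3.1 (Parametric pairwise energy).** *Consider a graph in which node $i$ has $L_i\ge2$ ordered labels. A parametric pairwise energy $F_\theta(\boldsymbol u)$ is a sum of node and edge terms, each affine in $\theta\in\mathbb R^d$. We restrict $\theta$ to a set $\Theta$ on which $F_\theta$ is submodular, that is,*

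$$F_\theta(\boldsymbol u\wedge\boldsymbol u')+F_\theta(\boldsymbol u\vee\boldsymbol u')\le F_\theta(\boldsymbol u)+F_\theta(\boldsymbol u').$$

Here $\wedge$ and $\vee$ are the componentwise minimum and maximum. The minimizers are closed under both, so there is a least minimizer $\hat{\boldsymbol u}(\theta)$. We put

$$N=\sum_iL_i,\qquad \omega_i=\sum_{j\sim i}\log L_j,\qquad \Psi=\sum_i\omega_i\log L_i=2\sum_{\text{edges }ij}\log L_i\log L_j,$$

and write $\omega(G)=\sum_{i\in G}\omega_i$ for a set of nodes $G$.

Following Kohli and Kumar [16], give each clique a variable $k_c\in\{1,\dots,K\}$ and replace $g(W_c)$ by $a_{k_c}W_c+b_{k_c}$. Each term $a_{k_c}w_i^cy_i$ is submodular because the slopes are non-increasing. This gives the following.

**Observation 3.1.** For an instance of size at most $m$, Equation 1 is the minimum over the $k_c$ of a parametric pairwise energy with $d=2K+2$, $N\le Km$ and $\Psi\le2m\log K$. The binary part of its least minimizer is the least minimizer of $E_\theta$.

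We take this least minimizer as the model's prediction.

### 3.2 Light Moves and Cells

Fix a parametric pairwise energy and a threshold $v>0$.

**Definition 3.2 (Light move).** *A move is a pair of labelings $\boldsymbol u\le\boldsymbol u'$ that differ on a nonempty connected set of nodes $G$. Its cost is the affine function $h(\theta)=F_\theta(\boldsymbol u')-F_\theta(\boldsymbol u)$. The move is light if $\omega(G)\le v$.*

**Proposition 3.2.** Light moves have at most $N^38^v$ distinct cost functions.

*Proof:* The cost depends only on $G$ and on the two labelings restricted to $G$ and its neighbours. Start from one node of $G$, and repeatedly ask whether the first unclassified neighbour of the nodes found so far belongs to $G$. This identifies $G$ in at most $\sum_{i\in G}\deg(i)\le v$ questions, so there are at most $N2^v$ choices of $G$.

The nodes adjacent to some node of $G$ have at most $2^{\omega(G)}$ joint labelings, and they include all of $G$ unless $|G|=1$. Hence there are at most $N^24^v$ choices for the relevant labels. □

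**Definition 3.3 (Cell).** *A test is a function $N^3h-qh'$, where $h,h'$ are costs of light moves and $q$ is an integer with $|q|\le N^3$. A cell is a maximal subset of $\Theta$ on which every test has constant sign in $\{-,0,+\}$.*

There are at most $3N^964^v$ tests. Taking $q=0$ shows that each light cost has constant sign on a cell. The next lemma is the heart of the paper.

**Lemma 3.3.** Let $\mathcal U$ be a set of at least two labelings, each equal to $\hat{\boldsymbol u}(\theta)$ for some $\theta$ in one fixed cell. Then there are a set of nodes $G$ with $\omega(G)>v$ and a partition of $\mathcal U$ into nonempty sets $\mathcal U_0,\mathcal U_1$ such that

$$u_i<u_i'\quad\text{for all }i\in G,\ \boldsymbol u\in\mathcal U_0,\ \boldsymbol u'\in\mathcal U_1.$$

The proof uses two facts about lattices. Identify a labeling $\boldsymbol u$ with the set of node–label pairs $(i,q)$ for which $u_i>q$. There are $N$ pairs in all, and $\wedge,\vee$ become intersection and union. Let $\mathcal L$ be the closure of $\mathcal U$ under these operations.

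**Observation 3.4.** If $e$ is non-negative and submodular, and $e\le R$ on $\mathcal U$, then $e\le N^2R$ on $\mathcal L$.

*Proof:* Both $e(z\cap z')$ and $e(z\cup z')$ are at most $e(z)+e(z')$. An intersection of members of $\mathcal U$ needs at most $N$ of them, one for each missing pair, so its value is at most $NR$. This covers the empty set if it lies in $\mathcal L$.

For a pair $p$ occurring in some member of $\mathcal U$, let $I_p$ be the intersection of the members containing $p$. Every $z\in\mathcal L$ that contains $p$ contains $I_p$, since this property survives unions and intersections. Thus a nonempty $z\in\mathcal L$ equals $\bigcup_{p\in z}I_p$, a union of at most $N$ such intersections. □

**Observation 3.5.** Suppose $z\subsetneq z'$ lie in $\mathcal L$ and no member of $\mathcal L$ lies strictly between them. Then each member of $\mathcal U$ either contains $z'\setminus z$ or is disjoint from it, and both cases occur.

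*Proof:* If $\boldsymbol u$ did neither, $z\cup(\boldsymbol u\cap z')$ would lie strictly between. If only one case occurred in $\mathcal U$, it would hold throughout $\mathcal L$, contradicting $z,z'\in\mathcal L$. □

*Proof of Lemma 3.3:* Fix $\boldsymbol u^0=\hat{\boldsymbol u}(\theta^0)\in\mathcal U$ and put $e=F_{\theta^0}-F_{\theta^0}(\boldsymbol u^0)$. This function is non-negative on all labelings. Choose $\boldsymbol u^1=\hat{\boldsymbol u}(\theta^1)$ to maximize $e$ over $\mathcal U\setminus\{\boldsymbol u^0\}$, and let $R=e(\boldsymbol u^1)$. Both $\theta^0$ and $\theta^1$ are taken in the given cell.

Walk in $\mathcal L$ from $\boldsymbol u^0$ down to $\boldsymbol u^0\wedge\boldsymbol u^1$ and then up to $\boldsymbol u^1$, along chains that cannot be refined. Each step joins two labelings $z\subsetneq z'$. Split the nodes on which they differ into connected components. If some component $G$ has $\omega(G)>v$, Observation 3.5 gives the required partition, because every $i\in G$ has a pair $(i,q)\in z'\setminus z$. We therefore assume that every component of every step is light, and derive a contradiction.

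No edge joins two components of a step. Hence $F_\theta(z')-F_\theta(z)$ is the sum of their costs, and the cost $h$ of a component is the same whether it is changed first or last. Changing it first gives $h(\theta^0)\ge-e(z)$. Changing it last gives $h(\theta^0)\le e(z')$. Each node–label pair changes at most once in the walk, so Observation 3.4 yields

$$F_\theta(\boldsymbol u^1)-F_\theta(\boldsymbol u^0)=\sum_{j=1}^{J}\pm h_j(\theta),\qquad J\le N,\qquad |h_j(\theta^0)|\le N^2R,\tag{2}$$

where the $h_j$ are light costs.

If $R=0$, every $h_j$ vanishes at $\theta^0$, and therefore at $\theta^1$. Both labelings are then minimizers at both parameter values. Since each is a least minimizer, they are equal, a contradiction.

If $R>0$, let $h_*$ be the $h_j$ of largest absolute value at $\theta^0$. It is nonzero there and has the same sign at $\theta^1$. Each ratio $h_j/|h_*|$ lies in $[-1,1]$ at $\theta^0$. At the two parameter values it compares in the same way with every multiple of $N^{-3}$ in that interval, so it changes by less than $N^{-3}$. By Equation 2,

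$$\frac{F_{\theta^1}(\boldsymbol u^1)-F_{\theta^1}(\boldsymbol u^0)}{|h_*(\theta^1)|}>\frac{R}{|h_*(\theta^0)|}-\frac1{N^2}\ge0.$$

This contradicts the optimality of $\boldsymbol u^1$ at $\theta^1$. □

**Proposition 3.6.** On a cell, $\hat{\boldsymbol u}$ takes at most $2^{\Psi/v}$ values.

*Proof:* Let $\mathcal U$ be any nonempty set of such values, and let $\ell_i(\mathcal U)$ be the number of labels it uses at node $i$. We show by induction on $|\mathcal U|$ that

$$|\mathcal U|\le\Pi(\mathcal U):=\prod_i\ell_i(\mathcal U)^{\omega_i/v}.$$

This is clear for one labeling. Otherwise apply Lemma 3.3. For $i\in G$ the two parts use disjoint sets of labels, so $\ell_i(\mathcal U_0)=p_i\ell_i(\mathcal U)$ and $\ell_i(\mathcal U_1)=(1-p_i)\ell_i(\mathcal U)$ for some $p_i\in(0,1)$. Put $\lambda_i=\omega_i/\omega(G)$, which is at most $\omega_i/v$. The induction hypothesis and the weighted AM–GM inequality give

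$$\frac{|\mathcal U|}{\Pi(\mathcal U)}\le\prod_{i\in G}p_i^{\lambda_i}+\prod_{i\in G}(1-p_i)^{\lambda_i}\le\sum_{i\in G}\lambda_ip_i+\sum_{i\in G}\lambda_i(1-p_i)=1.$$

Finally, $\Pi(\mathcal U)\le\prod_iL_i^{\omega_i/v}=2^{\Psi/v}$. □

It remains to count cells. We use the standard fact that $H$ affine functions on $\mathbb R^d$ have at most $(2H+1)^d$ sign vectors. Below, $N$ and $\Psi\ge1$ may be any upper bounds on the quantities defined in Section 3.1.

**Theorem 3.7.** (a) A parametric pairwise energy has at most $N^{O(d)}2^{O(\sqrt{d\Psi})}$ least minimizers as $\theta$ ranges over $\Theta$.

(b) For $T$ such energies sharing $\theta$, the tuple of least minimizers takes at most $(TN)^{O(d)}2^{O(d\sqrt\Psi)}$ values.

*Proof:* (a) There are at most $(6N^964^v+1)^d$ cells. Apply Proposition 3.6 with $v=\sqrt{\Psi/d}$.

(b) The tests of all $T$ energies define at most $(6TN^964^v+1)^d$ regions. In one region each energy has a list of at most $2^{\Psi/v}$ candidates. Its least minimizer is the least of the candidates with lowest energy, so it is determined by the signs of the energy differences between candidates. These signs split the region into at most $(2T4^{\Psi/v}+1)^d$ parts. Take $v=\sqrt\Psi$. □

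### 3.3 Relationship to Parametric Minimum Cuts

The following energy has exponentially many minimizers, as in Carstensen's example [6]. We give a proof because Section 5.2 needs freedom in choosing the coefficients $\sigma_l$.

**Lemma 3.8.** Let $\sigma_1,\dots,\sigma_\Lambda>0$ satisfy $\sigma_{l+1}\le\sigma_l/4$. For spins $s_l^+,s_l^-\in\{-1,1\}$ define

$$F_t(\boldsymbol s)=-\sum_{l=1}^\Lambda\sigma_l\Big[s_l^+\Big(t+\sum_{j<l}3^{-j}s_j^-\Big)+s_l^-\Big(-t+\sum_{j<l}3^{-j}s_j^+\Big)\Big].\tag{3}$$

This energy is submodular. If $t=\sum_l\tau_l3^{-l}$ with $\tau_l\in\{-1,1\}$, its unique minimizer is $s_l^\pm=\pm\tau_l$.

*Proof:* Every product of two spins has a negative coefficient, which gives submodularity. In any other assignment, let $l$ be the first level with a wrong spin. The number $t-\sum_{j<l}\tau_j3^{-j}$ has sign $\tau_l$ and magnitude at least $3^{-l}/2$. Correcting the spin therefore lowers term $l$ by at least $3^{-l}\sigma_l$. It raises the later terms by at most $2\cdot3^{-l}\sum_{i>l}\sigma_i\le\frac23\,3^{-l}\sigma_l$. □

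A minimum $s$–$t$ cut is *minimal* if its source side is smallest under inclusion.

**Theorem 3.9.** Let a network have $m\ge2$ arcs whose capacities are affine in $d$ parameters. Over all parameter values giving non-negative capacities, it has at most $m^{O(d)}2^{O(\sqrt{dm})}$ minimal minimum $s$–$t$ cuts. For large $m$ and $1\le d\le m/\log^2m$, the worst case is $2^{\Theta(\sqrt{dm})}$.

*Proof:* Discard isolated nodes. The cut function is a binary parametric pairwise energy with $N\le4m$ and $\Psi\le2m$, so Theorem 3.7(a) applies. In the stated range, $d\log m\le\sqrt{dm}$.

For the lower bound take $d$ disjoint copies of Equation 3, each with its own parameter and $\Lambda=\Theta(\sqrt{m/d})$. A copy needs $O(\Lambda^2)$ arcs. Its unary terms become source and sink arcs, with a common constant added to keep both non-negative for $|t|\le1$. There are $2^{d\Lambda}$ unique minimum cuts. □

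In particular, the worst-case number of break-points for one parameter is $2^{\Theta(\sqrt m)}$.

## 4 Sample Complexity of the Lower Linear Envelope

We now return to learning. The upper bound follows from Section 3. For the lower bound we show that an envelope can store $\Omega(\sqrt{m\log K})$ bits in each pair of slopes, in such a way that MAP inference can retrieve any one of them.

### 4.1 Learning with the Hamming Loss

An example is an instance together with a ground-truth labeling. The loss of $\theta$ is the fraction of variables on which its prediction is wrong. The *sample complexity* is the least number of independent examples from which some learner, for every distribution and with probability at least $1-\delta$, finds a predictor whose expected loss is within $\epsilon$ of the infimum over $\theta$. The predictor need not be an MRF.

A function class *shatters* $T$ points if, for some thresholds, all $2^T$ patterns of lying above or below them occur. Its *pseudo-dimension* is the largest such $T$. We use two standard results, for $\epsilon,\delta$ below an absolute constant.

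1. For a class of $[0,1]$-valued functions of pseudo-dimension $D$, a sample of size $O((D+\log(1/\delta))/\epsilon^2)$ makes every empirical mean accurate to within $\epsilon$, with probability at least $1-\delta$ [18].
2. Learning the class of all binary functions on $D\ge1$ points to excess error $\epsilon$, under arbitrary label noise, requires $\Omega((D+\log(1/\delta))/\epsilon^2)$ examples [2, Theorem 5.2]. The proof averages over a fixed family of distributions, so it also covers randomized learners.

**Proposition 4.1.** For $2\le K\le m$, the Hamming loss on instances of size at most $m$ has pseudo-dimension $O(K\sqrt{m\log K})$.

*Proof:* Shattering $T$ examples requires $2^T$ distinct tuples of predictions. Observation 3.1 and Theorem 3.7(b) give

$$T\le O(K\log(TKm))+O(K\sqrt{m\log K}).$$

The claim follows because $\log(Km)=O(\sqrt m)$. □

### 4.2 Evaluating Circuits with an Envelope

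Fix $K\ge4$, an integer $\Lambda\ge1$ and $B=2^r$ with $2\le B\le K/2$. Set $\theta^{\rm unary}=\theta^{\rm pair}=1$. We store integers $t_\nu\in\{0,\dots,2^\Lambda-1\}$, for $1\le\nu\le K/4$, in the equally spaced envelope $g_{\boldsymbol t}$ with slopes

$$a_k=1-k+\begin{cases}-t_\nu/2^{\Lambda+1}&\text{if }k=B+2\nu-1,\\ \phantom{-}t_\nu/2^{\Lambda+1}&\text{if }k=B+2\nu,\\ \phantom{-}0&\text{otherwise.}\end{cases}\tag{4}$$

The slopes strictly decrease, and the first $B$ pieces do not depend on $\boldsymbol t$.

A *circuit* with integer input $t$ is a sequence of gates. Gate $j$ has a range $B_j\in\{2,B\}$. Its value $s_j$ is the member of $\{0,\dots,B_j-1\}$ nearest to

$$x_j=\rho_jt+\sum_{i<j}\alpha_{ij}s_i+\beta_j,$$

where $\rho_j\in\{-1,0,1\}$, the $\alpha_{ij}$ are non-negative integers and $\beta_j$ is an integer. If $f_j$ of the $\alpha_{ij}$ are nonzero, the *size* of the circuit is $\sum_j(B_j-1)(f_j+1)$. Thus a binary gate pays the same to read $r$ bits from one gate as to read a single bit. This is the source of the factor $\sqrt{\log K}$.

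**Lemma 4.2.** For every circuit and every $\nu$ there is an instance, of size at most a constant times that of the circuit, with the following property. For every $\boldsymbol t$, its energy under $g_{\boldsymbol t}$ has a unique minimizer, which records in unary the gate values on input $t_\nu$.

*Proof:* Use variables $y_{jq}$ for $1\le q<B_j$, and two anchors $y_\top,y_\bot$. Add penalties for $y_\top=0$, for $y_\bot=1$ and for $y_{jq}<y_{j,q+1}$. Make them exceed the range of the remaining energy for all of the finitely many $\boldsymbol t$. We may then assume that the anchors are one and zero respectively, and that $y_{jq}=[\![s_j\ge q]\!]$ for some integers $s_j\in\{0,\dots,B_j-1\}$. Any function of a single $s_j$ is now a sum of unary terms, up to a constant.

Let $\eta>0$ be small. In each clique below, the unused weight goes to $y_\bot$. We require the weights involving $\eta$ to total less than $1/(2K)$ in every clique.

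Give gate $i$ a clique with weight $1/(2K)$ on $y_\top$, weight $1/K$ on each $y_{iq}$, and weight $\eta^j\alpha_{ij}$ on each $y_{jq}$ with $\alpha_{ij}>0$. Its weighted sum lies in piece $s_i+1$, where the slope is $-s_i$. Its potential is therefore

$$g_{\boldsymbol t}\Big(\frac{s_i+1/2}{K}\Big)-s_i\sum_{j>i}\eta^j\alpha_{ij}s_j.$$

The first term does not depend on $\boldsymbol t$.

Two further cliques read the input. For $(\rho,k)=(1,B+2\nu-1)$ and for $(\rho,k)=(-1,B+2\nu)$, put weight $(k-\frac12)/K$ on $y_\top$ and weight $2^{\Lambda+1}\eta^j$ on each $y_{jq}$ with $\rho_j=\rho$. Each clique stays in its piece $k$. By Equation 4, the two contribute $-t_\nu\sum_j\eta^j\rho_js_j$, together with a constant and unary terms independent of $\boldsymbol t$.

We can therefore choose the unary potentials, independently of $\boldsymbol t$, so that up to a constant the energy is

$$\sum_j\eta^j\left(\tfrac12s_j^2-s_jx_j\right).$$

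Suppose $j$ is the first gate with a wrong value. Since $x_j$ is an integer, correcting $s_j$ lowers term $j$ by at least $\eta^j/2$. Earlier terms are unchanged. For $\eta\le1/2$, later terms change by at most $2\eta^{j+1}B^2\max\alpha_{il}$ in total. The energy thus decreases when $\eta$ is small enough. □

### 4.3 A Matching Lower Bound

**Theorem 4.3.** Let $m$ be sufficiently large and $4\le K\le m$. On instances of size at most $m$, the Hamming loss of $K$-piece weighted envelopes has pseudo-dimension $\Theta(K\sqrt{m\log K})$. For $\epsilon,\delta$ below an absolute constant, the sample complexity is

$$\Theta\!\left(\frac{K\sqrt{m\log K}+\log(1/\delta)}{\epsilon^2}\right).$$

The lower bounds hold even for equally spaced envelopes, fixed $\theta^{\rm unary}$ and $\theta^{\rm pair}$, disjoint cliques, and Potts terms on a graph of degree at most three.

*Proof:* The upper bounds follow from Proposition 4.1 and the first standard result, by minimizing the empirical loss.

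For the lower bounds we build a circuit that extracts the bits of $t=\sum_{l<\Lambda}2^l\tau_l$, from the highest down. The bit $\tau_l$ and its complement $\bar\tau_l$ are the values of binary gates with respective inputs

$$t+\sum_{i>l}2^i(\bar\tau_i-1)-2^l+1\qquad\text{and}\qquad-t+\sum_{i>l}2^i\tau_i+2^l.$$

Assume that $r$ divides $\Lambda$, and divide the positions into groups of $r$ consecutive bits. When a group is complete, add two gates of range $B$ that compute the numbers written by its bits and by their complements. Later bit gates read the group through these gates, and read the higher bits of their own group directly. Each bit gate then has at most $\Lambda/r+r$ incoming wires, and the circuit has size $O(\Lambda^2/r+\Lambda B)$.

Take $r=\max\{1,\lfloor\frac14\log K\rfloor\}$ and $\Lambda=r\lfloor\gamma\sqrt{m/r}\rfloor$, where $\gamma>0$ is a small constant. Then $B\le K/2$ and $B\le2m^{1/4}$. The circuit has size $O(\gamma m)$, and $\Lambda=\Omega(\sqrt{m\log K})$.

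For each $\nu$ and $l$, take the instance from Lemma 4.2. Its pairwise terms are Potts terms up to unary terms, since $2(1-y)y'=[\![y\ne y']\!]+y'-y$. Replace each variable by a path of copies tied by large Potts penalties, with a separate copy for each clique or pairwise term that uses it. The cliques are now disjoint and the degree is at most three.

Lengthen the path representing $\tau_l$ until it contains at least three quarters of the variables. We call this path the *output*. These changes multiply the size by a constant, so it is at most $m$ for small $\gamma$.

We have $D=\lfloor K/4\rfloor\Lambda$ instances. Under $g_{\boldsymbol t}$, the output of instance $(\nu,l)$ is bit $l$ of $t_\nu$, so all $2^D$ output patterns occur. Against the all-zero labeling, the loss is at most $1/4$ or at least $3/4$ according to the output. The pseudo-dimension is therefore at least $D$.

Finally, consider any binary classification problem on these $D$ points. Turn a labeled point into an MRF example by giving its label to the whole output and independent fair bits to all other variables. Every predictor has expected error $1/2$ on those other variables. Some $g_{\boldsymbol t}$ predicts the Bayes label on every output.

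Given any predictor, classify a point by a majority vote over its output. Whenever the vote differs from the Bayes label, so do at least half of the output variables. The excess classification error is hence at most $8/3$ times the excess Hamming loss. The second standard result completes the proof. □

## 5 Results for Image Models

We now examine three restrictions suggested by the experiments in [14]. Throughout this section the envelope is equally spaced and $\theta^{\rm unary}=\theta^{\rm pair}=1$, so only the envelope is learned.

### 5.1 Checkerboard Cliques

When all cliques have one common size and uniform weights, the square root disappears.

**Proposition 5.1.** If all clique weights are multiples of $1/Q$ for a fixed integer $Q$, the pseudo-dimension is $O(K\log(KmQ))$. The unary and submodular pairwise potentials may take arbitrary real values.

*Proof:* The value $g(W)$ is a convex combination of the samples $g(k/K)$, with coefficients that are multiples of $1/Q$. The total energy of $T$ instances therefore has the form $E^0(\boldsymbol y)+\sum_{k=0}^Kg(k/K)\Phi_k(\boldsymbol y)$, where $\Phi$ takes at most $(TmQ+1)^{K+1}$ values.

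Suppose two envelopes give joint predictions with the same $\Phi$. The energy difference between these predictions is the same under both envelopes. Since each is optimal under one envelope, the difference is zero. As least minimizers, they must then coincide. Shattering thus requires $2^T\le(TmQ+1)^{K+1}$. □

### 5.2 Superpixels with Uniform Weights

Superpixels have unequal sizes. The weights $w_i^c=1/|c|$ then have no small common denominator, and this alone restores the square root, up to a logarithmic factor.

**Proposition 5.2.** For large $m$ and $2\le K\le\sqrt m$, disjoint cliques with uniform weights give pseudo-dimension $\Omega\big(K\sqrt{m/(K+\log m)}\big)$.

*Proof:* Put $\Lambda=\lfloor\gamma\sqrt{m/(K+\log m)}\rfloor$ and $P=C\Lambda(K+\log m)$, for a large constant $C$ and a sufficiently small constant $\gamma$. By Chebyshev's estimate we can choose $2\Lambda$ primes in $(P,2P]$. Their reciprocals have $4^\Lambda$ distinct subset sums.

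Let $\sigma_1$ be the diameter of this set of sums. Split its range into four equal intervals and keep the sums in the fullest one. Let $\sigma_2$ be their diameter, and continue. We obtain positive numbers $\sigma_1,\dots,\sigma_\Lambda$ with

$$\sigma_{l+1}\le\sigma_l/4,\qquad\sigma_l=\sum_p\varepsilon_{lp}/p,\qquad\varepsilon_{lp}\in\{-1,0,1\}.$$

For $\nu\le K/2$, let $t_\nu$ encode $\Lambda$ signs as in Lemma 3.8. Starting from slopes $a_k=-k$, add $t_\nu$ to $a_{2\nu-1}$ and subtract it from $a_{2\nu}$. The slopes still decrease because $|t_\nu|<1/2$.

To read $t_\nu$, create a clique of size $p$ for each chosen prime and each $k\in\{2\nu-1,2\nu\}$. Using large unary terms, pin $\lceil(k-1)p/K\rceil$ of its variables to one. Leave up to $2\Lambda$ variables free and pin the rest to zero. Since $p\ge K(2\Lambda+1)$, the clique stays in piece $k$. Each free variable $y$ contributes $\pm t_\nu y/p$, plus a fixed unary term that we cancel.

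Represent each spin of Equation 3 as $2y-1$. To each spin at level $l$, tie one free variable for every $p$ with $\varepsilon_{lp}\ne0$, taken from the clique with the required sign. This produces the terms of $F_{t_\nu}/2$ that involve $t_\nu$, up to a constant. Fixed Potts terms supply the rest.

For each $l$, attach an output path to $s_l^+$ as in Theorem 4.3. The size is $O(\Lambda P)$, which is at most $m$ for small $\gamma$. By Lemma 3.8, the resulting $\lfloor K/2\rfloor\Lambda$ instances are shattered. □

### 5.3 Pixel Grids

**Proposition 5.3.** For $K\ge4$ and sufficiently large square grids of $n$ pixels, the pseudo-dimension is $\Omega(K\sqrt n)$. This holds with non-negative Potts terms between adjacent pixels and with the columns as weighted cliques.

*Proof:* Use the circuit of Theorem 4.3 with $r=1$, omitting the group gates. Lemma 4.2 gives $2\Lambda+2$ variables, $2\Lambda+2$ cliques and no pairwise terms. Choose the largest $\Lambda$ with $4(2\Lambda+2)\le\sqrt n$.

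Represent each variable by a row of pixels tied by large Potts terms, and each clique by a column. The weight of a variable in a clique goes to the pixel where they cross. Tie all spare rows to the output row as one contiguous band, and give them clique weight zero. Spare columns put all their weight on $y_\bot$. All other Potts weights are zero. The output occupies at least three quarters of the grid, so $\lfloor K/4\rfloor\Lambda$ instances are shattered. □

The last step in the proof of Theorem 4.3 turns Propositions 5.2 and 5.3 into lower bounds on sample complexity.

## 6 Discussion

We have determined the sample complexity of weighted lower linear envelopes up to a constant factor. One consequence concerns the latent-variable formulation discussed in [14]. Freeing the break-points makes training non-convex, but it changes the worst-case amount of data required by only a constant factor.

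The upper bound is uniform over all parameters, so it also controls the gap between training and test loss for envelopes found by max-margin learning. It does not provide an efficient way to minimize the Hamming loss itself. The lower bounds use finely tuned potentials, and we do not claim that natural images are this difficult.

Two gaps remain for restricted models. On pixel grids our bounds differ by a factor of $\sqrt{\log K}$. For uniformly weighted superpixels they agree up to $\sqrt{\log m}$ when $K$ is fixed, but the dependence on $K$ is open.

Theorem 3.7 applies to any submodular pairwise model with ordered labels. Submodularity enters the key estimate through Observation 3.4, which has no evident counterpart for the multi-label Potts model. Whether sparse models of that kind also obey a square-root law is a natural next question.

## References

[1] M. Allman, V. Lo, and S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, 50, 2022.

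[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? In *Proc. STOC*, 2021.

[4] M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. In *Proc. NeurIPS*, 2021.

[5] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[6] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983.

[7] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *Proc. NIPS*, 2016.

[8] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proc. COLT*, 2014.

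[9] S. Elizalde and K. Woods. Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 17, 2007.

[10] D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *Journal of Algorithms*, 16, 1994.

[11] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18, 1989.

[12] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *Proc. IPCO*, 2017.

[13] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

[14] S. Gould. Learning weighted lower linear envelope potentials in binary Markov random fields. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 37, 2015.

[15] D. M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM*, 66, 2019.

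[16] P. Kohli and M. P. Kumar. Energy minimization for linear envelope MRFs. In *Proc. CVPR*, 2010.

[17] V. Kolmogorov, Y. Boykov, and C. Rother. Applications of parametric maxflow in computer vision. In *Proc. ICCV*, 2007.

[18] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

[19] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28, 1999.

[20] L. Pachter and B. Sturmfels. Tropical geometry of statistical models. *Proc. of the National Academy of Sciences*, 101, 2004.

[21] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5, 1985.

[22] B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *Proc. NIPS*, 2003.
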